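\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\begin{frontmatter}

\title{Codes over large Gaussian residue fields approaching the Mannheim sphere packing bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct codes over the Gaussian residue field of prime order $p\equiv1\pmod 4$ which show how little the Mannheim sphere packing bound can be improved when $p$ is large. For all fixed $t$ and $r$, we obtain linear codes with $r$ check symbols, minimum Mannheim distance at least $2t+2$ and length of order $p^{r/t}$ as $p\to\infty$. This meets the bound up to a constant factor. We deduce that the best minimum Mannheim distance of an $[n,n-r]$ code is exactly $2t+2$ whenever $n^{t+\varepsilon}\leqslant p^r\leqslant n^{t+1-\varepsilon}$ and $p$ is large in terms of $t\geqslant1$ and $\varepsilon>0$ only. These codes have a polynomial-time decoder. For fixed $t$ and large $p$, we also show that codes which need not be linear meet the bound up to a constant factor at every length from $t$ to $\exp(\sqrt p)$. Finally, we give a version of the linear construction for error values in any subgroup of $\FF_p^*$ whose order is a fixed power of two.
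\end{abstract}

\end{frontmatter}

\section{Introduction}

A linear code of length $n$ that corrects $t$ errors needs at least about $n^t$ syndromes. For fixed $t$, binary BCH codes attain this order of magnitude in the Hamming metric. In the Lee metric over a sufficiently large prime field, so do the negacyclic codes of Berlekamp~\cite{Ber} and the codes of Roth and Siegel~\cite{RS}. Huber~\cite{Hub} introduced the Mannheim metric on the residue field $\GG_\pi=\ZZ[i]/(\pi)$ of prime order $p\equiv1\pmod4$ as a two-dimensional counterpart of the Lee metric, and he found perfect codes correcting one error. However, the direct analogue of Berlekamp's construction already fails for two errors (see~\cite{Hub,Zum}). Berlekamp uses the checks $x,x^3,x^5,\dots$, whereas only $x,x^5,x^9,\dots$ commute with multiplication by $i$.

Shi, Wang, An and Kim~\cite{SWAK} computed the volume of Mannheim balls and stated the corresponding sphere packing bound. It shows that a linear code with $r$ check symbols correcting a fixed number $t$ of errors has length $O(p^{r/t})$. They studied the case of equality for $t=2$ and were led to $r\in\{1,2\}$. They also considered the best minimum distance $d_\pi(n,k)$ of an $[n,k]$ code, and for $k=n-1$ and $n<(p-1)/4$ they recorded only that it is at least $3$ \cite[Theorem 4]{SWAK}. This leaves open whether the bound has the right order of magnitude for $t\geqslant2$.

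The linear constructions known to us miss the bound by a power of $n$ when $t\geqslant2$. A greedy choice of columns gives minimum distance $d$ and length of order $p^{r/(d-2)}$. Zumbr\"agel~\cite{Zum} obtained lengths of order $p$ with four check symbols for $d=6$ and five for $d=8$, where the bound allows two and three. He also asked for constructions whose error values form a subgroup of $\FF_p^*$ of order greater than $6$. Shparlinski and Winterhof~\cite{SW} studied codes with one check symbol for general sets of error values. Codes for the Hamming metric can be used as well. For fixed $p$ and $d$, Yekhanin and Dumer~\cite{YD} achieved redundancy $(d-3+\frac1{d-2}+o(1))\log_pn$, after Dumer~\cite{Dum} had obtained the coefficients $7/3$ and $3$ for $d=5$ and $6$. Recently, Yekhanin~\cite{Yek} reached the coefficient $d-3$ with nonlinear codes. This coefficient is optimal for $d=4,5$, although his construction does not give positive packing density.

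In this paper, we show that the sphere packing bound has the right order of magnitude over large fields for every fixed number of errors. Let $d\geqslant3$ and $t=\lfloor(d-1)/2\rfloor$. We construct a linear $[n,n-r]$ code of minimum Mannheim distance at least $d$, with an efficient decoder, whenever $n>r$ and
\[
(36n)^t\leqslant\left(\frac{p}{2d^2}\right)^r .
\]
For fixed $r$ and $d$, the longest such code therefore has length $\Theta(p^{r/t})$ as $p\to\infty$. Writing $p^r=n^\tau$, we obtain the exact value $d_\pi(n,n-r)=2\lceil\tau\rceil$ for large $p$, provided that $\tau>1$ is bounded and stays away from the integers. For fixed $p>2d^2$, the redundancy coefficient is at most $t\log p/\log(p/2d^2)$, which tends to $t$ as $p$ grows. We do not reach the coefficient $t$ itself for any fixed $p$, and the construction gives nothing when $p$ is small compared with $d^2$. Dropping linearity, we obtain packing density bounded below in terms of $t$ for large $p$ and $t\leqslant n\leqslant\exp(\sqrt p)$. For two errors, the density is at least $2/3-o(1)$ when $n\to\infty$ and $n$ is at most a fixed power of $p$.

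Our approach is to build the code outside characteristic $p$. We combine the logarithms of Bose and Chowla~\cite{BC} with Berlekamp's separation of a locator polynomial into even and odd parts, in a cyclic group on which a Frobenius map plays the role of $i$. For $t=2$, related symmetric Sidon sets appear in the work of Forey, Fres\'an and Kowalski~\cite{FFK}, and Frobenius multipliers of Sidon sets were used by Lazebnik and Verstra\"ete~\cite{LV}. We then lift the set to $\ZZ[i]$ and use the digits of the lifts as parity checks. Digit expansions without carries are a standard device (see Behrend~\cite{Beh}), and small representatives in $\GG_\pi$ are also used in~\cite{Zum}. The new point is that the whole construction can be made compatible with multiplication by $i$, so that real and imaginary errors share all the checks.

Section 2 fixes the notation. Section 3 constructs the required sets of Gaussian integers, and Section 4 turns them into linear codes and derives the values of $d_\pi(n,k)$. Section 5 treats codes that need not be linear, and Section 6 treats other groups of error values. The decoder is given in Section 7, and Section 8 lists what remains open.

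\section{Preliminaries}

\subsection{Gaussian integers}

Let $\GG=\ZZ[i]$. Throughout the paper, $\pi=a+bi$ with $0<a<b$, and $p=a^2+b^2\equiv1\pmod4$ is prime. Thus $\GG_\pi=\GG/(\pi)\cong\FF_p$ and $b^2>p/2$. For $z=x+yi$, put
\[
\|z\|_1=|x|+|y|,\qquad \|z\|_\infty=\max\{|x|,|y|\},
\]
and for $\vec c\in\GG^n$, put $\|\vec c\|_1=\sum_j\|c_j\|_1$. Multiplication by a unit preserves $\|\cdot\|_\infty$, so
\begin{equation}\label{eq-norm}
\Big\|\sum_jc_jz_j\Big\|_\infty\leqslant\|\vec c\|_1\max_j\|z_j\|_\infty .
\end{equation}

\begin{lem}\label{lem-short}
Every nonzero multiple $z$ of $\pi$ satisfies $\|z\|_\infty\geqslant b$.
\end{lem}
\begin{proof}
If $z/\pi$ is a unit, then $\|z\|_\infty=b$. Otherwise $|z|^2\geqslant2p$, and so $\|z\|_\infty\geqslant\sqrt p>b$.
\end{proof}

\subsection{Codes over Gaussian integers}

The \textit{Mannheim weight} of a vector in $\GG_\pi^n$ is the least value of $\|\vec c\|_1$ over its lifts $\vec c\in\GG^n$. The \textit{Mannheim distance} of two vectors is the weight of their difference. As in~\cite{SWAK}, we write $d_\pi(n,k)$ for the largest minimum distance of a linear $[n,k]$ code, and $V_\pi(t,n)$ for the number of vectors of weight at most $t$.

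If $\mathcal C\subseteq\GG_\pi^n$ has minimum distance at least $2t+1$, then the balls of radius $t$ about its words are disjoint. This is the sphere packing bound \cite[Theorem 5]{SWAK}:
\begin{equation}\label{eq-SP}
|\mathcal C|\cdot V_\pi(t,n)\leqslant p^n .
\end{equation}
We call $|\mathcal C|V_\pi(t,n)/p^n$ the \textit{packing density} of $\mathcal C$. Counting the vectors with $t$ nonzero entries, all in $\{\pm1,\pm i\}$, gives
\begin{equation}\label{eq-vol}
V_\pi(t,n)\geqslant4^t\binom nt\geqslant\left(\frac{4n}t\right)^t\qquad(1\leqslant t\leqslant n).
\end{equation}
Hence we have the following.

\begin{lem}\label{lem-upper}
If $1\leqslant t\leqslant n$ and $d_\pi(n,n-r)\geqslant2t+1$, then $(4n/t)^t\leqslant4^t\binom nt\leqslant p^r$.
\end{lem}

We put $\nu_d=4$ if $d$ is odd, and $\nu_d=8$ if $d$ is even.

\section{Bose--Chowla Sets Invariant under Multiplication by $i$}\label{sec-BC}

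Throughout this section, let $t\geqslant1$, let $\ell$ be an odd prime power, and put
\[
q=\ell^2,\qquad N=\ell^t,\qquad M=N^2+1,\qquad F=\FF_{N^4}.
\]
Then $\FF_q\subseteq\FF_{N^2}\subset F$ and $[F:\FF_q]=2t$. Since $N^2\equiv-1\pmod M$, the map
\[
\lambda:\GG\to\ZZ_M,\qquad \lambda(x+yi)=x+Ny,
\]
is a ring homomorphism.

\begin{lem}\label{lem-theta}
There exist $\theta\in F$ of degree $2t$ over $\FF_q$ and $\kappa\in\FF_q$ such that
\[
\theta^N=\kappa\theta,\qquad\kappa^{N+1}=-1,\qquad\theta^{N^2}=-\theta .
\]
\end{lem}
\begin{proof}
Let $2^v$ be the largest power of $2$ dividing $N+1$. If $t$ is even, then $v=1$. If $t$ is odd, then $(N+1)/(\ell+1)$ is odd, so $2^v\mid\ell+1$. In both cases $2^{v+1}\mid q-1$.

The number $2^{v+1}(N-1)$ divides $N^4-1=(N^2+1)(N+1)(N-1)$. Choose $\theta\in F^*$ of this order, and put $\kappa=\theta^{N-1}$. Then $\kappa$ has order $2^{v+1}$, so $\kappa\in\FF_q$ and $\kappa^{N+1}=-1$. It follows that $\theta^{N^2}=\kappa^{N+1}\theta=-\theta$.

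Finally, $\theta^{2^{v+1}}$ generates $\FF_N^*$. Thus $\FF_q(\theta)$ lies between $\FF_N$ and $\FF_{N^4}$. It is not contained in $\FF_{N^2}$, so it equals $F$.
\end{proof}

Fix a primitive element $\xi$ of $F$, and define the homomorphism $L:F^*\to\ZZ_M$ by $L(\xi^k)=k\bmod M$. Its kernel is $\FF_{N^2}^*$. For $x\in\FF_q^*$, put
\[
s(x)=L(1+x\theta),\qquad\rho(x)=\kappa x^N .
\]
We have $\rho(\rho(x))=\kappa^{N+1}x^{N^2}=-x$. Hence $\rho$ splits $\FF_q^*$ into $(q-1)/4$ orbits $\{\pm x,\pm\rho(x)\}$, each of size four. Since $(1+x\theta)^N=1+\rho(x)\theta$, we also have
\begin{equation}\label{eq-equiv}
s(\rho(x))=Ns(x)=\lambda(i)s(x),\qquad s(-x)=N^2s(x)=-s(x).
\end{equation}

Let $x_1,\dots,x_n$ lie in distinct orbits. For $\vec c\in\GG^n$ with $c_j=u_j+v_ji$, define the \textit{locator polynomial}
\[
P_{\vec c}(T)=\prod_{j=1}^n\big(1+\operatorname{sgn}(u_j)\,x_jT\big)^{|u_j|}\big(1+\operatorname{sgn}(v_j)\,\rho(x_j)T\big)^{|v_j|}\in\FF_q[T].
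\]
It has degree $\|\vec c\|_1$. The $4n$ elements $\pm x_j,\pm\rho(x_j)$ are distinct, so $P_{\vec c}$ determines $\vec c$, and $P_{\vec c}(T)$ is coprime to $P_{\vec c}(-T)$. By \eqref{eq-equiv},
\begin{equation}\label{eq-loc}
L(P_{\vec c}(\theta))=\sum_{j=1}^n\lambda(c_j)s(x_j).
\end{equation}

\begin{lem}\label{lem-BC}
If $\|\vec c\|_1\leqslant2t$ and $\sum_j\lambda(c_j)s(x_j)=0$, then $\vec c=\vec0$.
\end{lem}
\begin{proof}
By \eqref{eq-loc}, the element $P_{\vec c}(\theta)$ lies in $\FF_{N^2}$. Hence
\[
P_{\vec c}(\theta)=P_{\vec c}(\theta)^{N^2}=P_{\vec c}(-\theta).
\]
The polynomial $P_{\vec c}(T)-P_{\vec c}(-T)$ is odd, so its degree is at most $2t-1$. It vanishes at $\theta$, which has degree $2t$ over $\FF_q$, and so it is zero. Thus the coprime polynomials $P_{\vec c}(T)$ and $P_{\vec c}(-T)$ are equal. They must be constant, which means that $\vec c=\vec0$.
\end{proof}

We now lift these residues to $\GG$. Discarding half of them gains one more unit of distance.

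\begin{prop}\label{prop-lift}
Let $d\in\{2t+1,2t+2\}$ and $n\leqslant(q-1)/\nu_d$. There exist $x_1,\dots,x_n$ in distinct orbits, $g_1,\dots,g_n\in\GG$ and $\mu\in\ZZ_M$ such that
\begin{enumerate}
\item[{\rm(i)}] $\|g_j\|_\infty\leqslant(N+1)/2$ and $\mu\lambda(g_j)=s(x_j)$ for all $j$;
\item[{\rm(ii)}] $\sum_jc_jg_j\neq0$ for every $\vec c\in\GG^n$ with $0<\|\vec c\|_1\leqslant d-1$.
\end{enumerate}
\end{prop}
\begin{proof}
The integers $x+Ny$ with $|x|,|y|\leqslant(N+1)/2$ fill an interval of more than $M$ integers. So we may prescribe $\lambda(g_j)$ arbitrarily while keeping $\|g_j\|_\infty\leqslant(N+1)/2$.

If $d$ is odd, choose any $x_j$ in distinct orbits, and take $\lambda(g_j)=s(x_j)$ and $\mu=1$. Then (ii) follows from Lemma~\ref{lem-BC}.

Let $d$ be even. Since $M\equiv2\pmod4$, parity is defined on $\ZZ_M$, and $M/2$ is odd. From a set of $(q-1)/4$ orbit representatives, choose $x_1,\dots,x_n$ such that all $s(x_j)$ have the same parity. If they are odd, take $\lambda(g_j)=s(x_j)$ and $\mu=1$. If they are even, take $\lambda(g_j)=s(x_j)+M/2$ and $\mu=1+M/2$. In both cases every $\lambda(g_j)$ is odd, and (i) holds.

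Suppose that $\sum_jc_jg_j=0$ and $\|\vec c\|_1\leqslant2t+1$. Since $N$ is odd, $\lambda(c_j)\equiv\|c_j\|_1\pmod2$. Applying $\lambda$ and reducing modulo $2$ shows that $\|\vec c\|_1$ is even, and hence at most $2t$. Applying $\mu\lambda$ and Lemma~\ref{lem-BC} now gives $\vec c=\vec0$.
\end{proof}

\section{Linear Codes near the Sphere Packing Bound}

\subsection{The construction}

\begin{thm}\label{thm-main}
Let $d\geqslant3$ and $r\geqslant1$, and put
\[
t=\left\lfloor\frac{d-1}2\right\rfloor,\qquad D=\left\lfloor\frac{b-1}{d-1}\right\rfloor,\qquad B=2D+1 .
\]
Let $\ell$ be an odd prime power with $\ell^t<B^r$. Then
\[
d_\pi(n,n-r)\geqslant d\qquad\text{for all }n\text{ with }r<n\leqslant\frac{\ell^2-1}{\nu_d}.
\]
\end{thm}
\begin{proof}
Take $g_1,\dots,g_n$ from Proposition~\ref{prop-lift}. Both $N=\ell^t$ and $B^r$ are odd, so $\|g_j\|_\infty\leqslant(N+1)/2\leqslant(B^r-1)/2$. Every integer of absolute value at most $(B^r-1)/2$ has an expansion in base $B$ with $r$ digits from $\{-D,\dots,D\}$. Expanding the real and imaginary parts, we get
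\[
g_j=\sum_{k=0}^{r-1}B^kh_{kj},\qquad h_{kj}\in\GG,\quad\|h_{kj}\|_\infty\leqslant D .
\]
Let $\mathcal C$ be the code over $\GG_\pi$ with the $r\times n$ parity-check matrix $H=(h_{kj}\bmod\pi)$.

A codeword of Mannheim weight at most $d-1$ has a lift $\vec c$ with $\|\vec c\|_1\leqslant d-1$. For each $k$, the sum $\sum_jc_jh_{kj}$ is a multiple of $\pi$, and by \eqref{eq-norm},
\[
\Big\|\sum_jc_jh_{kj}\Big\|_\infty\leqslant(d-1)D\leqslant b-1 .
\]
By Lemma~\ref{lem-short}, all these sums vanish in $\GG$. Hence $\sum_jc_jg_j=0$, and $\vec c=\vec0$ by Proposition~\ref{prop-lift}. Thus $\mathcal C$ has minimum distance at least $d$. Its dimension is at least $n-r$, and we pass to a subcode if necessary.
\end{proof}

\begin{coro}\label{coro-uniform}
Let $d\geqslant3$, $t=\lfloor(d-1)/2\rfloor$ and $n>r\geqslant1$. If $(36n)^t(2d^2)^r\leqslant p^r$, then $d_\pi(n,n-r)\geqslant d$.
\end{coro}
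\begin{proof}
By Bertrand's postulate, there is an odd prime $\ell$ with $8n+1\leqslant\ell^2\leqslant4(8n+1)\leqslant36n$. Moreover, $B\geqslant D+1\geqslant b/(d-1)$, so $B^2>p/(2d^2)$. Hence $\ell^{2t}<B^{2r}$, and Theorem~\ref{thm-main} applies.
\end{proof}

Let $n_\pi(r,d)$ be the largest $n>r$ with $d_\pi(n,n-r)\geqslant d$.

\begin{thm}\label{thm-order}
Fix $r\geqslant1$ and $d\geqslant3$, and let $t=\lfloor(d-1)/2\rfloor$. As $p\to\infty$,
\[
\frac{1-o(1)}{\nu_d}\left(\frac{2p}{(d-1)^2}\right)^{r/t}\leqslant n_\pi(r,d)\leqslant\frac t4\,p^{r/t}.
\]
In particular, there are linear codes with $r$ check symbols and minimum distance at least $d$ whose packing density is bounded below by a positive constant depending only on $r$ and $d$.
\end{thm}
\begin{proof}
Let $\ell$ be the largest prime below $B^{r/t}$. By the prime number theorem, $\ell=(1-o(1))B^{r/t}$. Also $B=(2+o(1))b/(d-1)$ and $b^2>p/2$. So the lower bound follows from Theorem~\ref{thm-main}. The upper bound is Lemma~\ref{lem-upper}, and the last assertion follows from \eqref{eq-vol}.
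\end{proof}

\begin{rem}
Taking $r=t$ gives codes of length of order $p$ and distance at least $2t+2$ with $t$ check symbols, and Lemma~\ref{lem-upper} shows that fewer cannot suffice for large $p$. For $d=6$ and $d=8$, this saves two check symbols over the codes of~\cite{Zum}. Those codes are longer by a constant factor, and they also exist for small primes.
\end{rem}

For a fixed field, Corollary~\ref{coro-uniform} and Lemma~\ref{lem-upper} immediately give the following.

\begin{coro}\label{coro-fixed}
Fix $d\geqslant3$ and $p>2d^2$, and let $t=\lfloor(d-1)/2\rfloor$. For all large $n$, the least $r$ with $d_\pi(n,n-r)\geqslant d$ satisfies
\[
\frac{t\log(4n/t)}{\log p}\leqslant r\leqslant\left\lceil\frac{t\log(36n)}{\log p-\log(2d^2)}\right\rceil .
\]
\end{coro}

\subsection{Values of $d_\pi(n,k)$}

The two bounds are close enough to determine the optimal distance. In the next theorem, $r$ need not be bounded.

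\begin{thm}\label{thm-exact}
Let $n>r\geqslant1$, and define $\tau$ by $p^r=n^\tau$.
\begin{enumerate}
\item[{\rm(i)}] If $t\geqslant1$ is an integer such that
\begin{equation}\label{eq-window}
(36n)^t\big(8(t+1)^2\big)^r\leqslant p^r<4^{t+1}\binom n{t+1},
\end{equation}
then $d_\pi(n,n-r)=2t+2$.
\item[{\rm(ii)}] For every integer $t\geqslant1$ and every $\varepsilon>0$, there exists $p_0=p_0(t,\varepsilon)$ such that $d_\pi(n,n-r)=2t+2$ whenever $p\geqslant p_0$ and $t+\varepsilon\leqslant\tau\leqslant t+1-\varepsilon$.
\item[{\rm(iii)}] If $\tau\to\infty$ and $\log\tau=o(\min\{\log n,\log p\})$, then
\[
d_\pi(n,n-r)=(2+o(1))\,\frac{r\log p}{\log n}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
(i) The first inequality gives $d_\pi(n,n-r)\geqslant2t+2$ by Corollary~\ref{coro-uniform}. The second forces $n\geqslant t+1$, and it excludes $d_\pi(n,n-r)\geqslant2t+3$ by Lemma~\ref{lem-upper}.

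(ii) We have $n\geqslant p^{1/(t+1)}$, so $n$ is large when $p$ is large. For $p\geqslant p_0(t,\varepsilon)$, we get $36^t\leqslant n^{\varepsilon/2}$ and
\[
\big(8(t+1)^2\big)^r=n^{\tau\log(8(t+1)^2)/\log p}\leqslant n^{\varepsilon/2}.
\]
We also get $n\geqslant t+1$ and $(4n/(t+1))^{t+1}>n^{t+1-\varepsilon}$. Hence \eqref{eq-window} holds.

(iii) Fix $0<\varepsilon<1$. For $t=\lfloor(1-\varepsilon)\tau\rfloor$, we have
\[
t\log(36n)+r\log\big(8(t+1)^2\big)\leqslant(1-\varepsilon+o(1))\,r\log p,
\]
so eventually $d_\pi(n,n-r)\geqslant2t+2$ by Corollary~\ref{coro-uniform}. For $t'=\lceil(1+\varepsilon)\tau\rceil$, eventually $t'\leqslant n$ and
\[
t'\log(4n/t')=(1+\varepsilon+o(1))\,r\log p>r\log p,
\]
so $d_\pi(n,n-r)\leqslant2t'$ by Lemma~\ref{lem-upper}. Letting $\varepsilon\to0$ gives the result.
\end{proof}

\begin{ex}
Take $r=1$, the case considered in \cite[Theorem 4]{SWAK}. Fix $0<\alpha<1$ such that $1/\alpha$ is not an integer. If $n=p^{\alpha+o(1)}$, then $d_\pi(n,n-1)=2\lceil1/\alpha\rceil$ for all large $p$.
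\end{ex}

\begin{ex}
Let $\pi=1+256i$, so that $p=65537$, and let $r=2$. For $d=5$, we have $B=127$, and $\ell=125$ gives a $[3906,3904]$ code correcting two errors. For $d=6$, we have $B=103$, and $\ell=101$ gives every length from $3$ to $1275$. Since $4^3\binom{740}3=4304881920>p^2$, Lemma~\ref{lem-upper} shows that
\[
d_\pi(n,n-2)=6\qquad\text{for }740\leqslant n\leqslant1275 .
\]
\end{ex}

\section{Packing Density of General Codes}

The bound \eqref{eq-SP} does not require linearity, and without it we can obtain a density bound that does not depend on the redundancy. We perturb the characters defining a lattice packing of Lee spheres so that they become periodic modulo $\pi$. We then use a continuous form of the largest-fiber argument of Graham and Sloane~\cite{GS}.

\begin{lem}\label{lem-round}
Let $\psi=(\psi_1,\dots,\psi_m):\GG^n\to\ZZ_{\ell_1}\times\dots\times\ZZ_{\ell_m}$ be an additive homomorphism such that $\psi(\vec c)\neq0$ whenever $0<\|\vec c\|_1\leqslant2t$. Put $\delta=t\sqrt{2/p}$, and suppose that $\delta\ell_k<1$ for all $k$. Then there is a code $\mathcal C\subseteq\GG_\pi^n$ whose distinct words are at distance at least $2t+1$, with
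\[
|\mathcal C|\geqslant p^n\prod_{k=1}^m\left(\frac1{\ell_k}-\delta\right).
\]
\end{lem}
\begin{proof}
Choose $\eta_{kj}\in\mathbb C$ with $\psi_k(\vec c)/\ell_k\equiv\operatorname{Re}\sum_j\eta_{kj}c_j\pmod1$ for all $\vec c$. The set $\pi^{-1}\GG$ is a square lattice of side $1/\sqrt p$, so it contains points $\eta'_{kj}$ with $|\eta'_{kj}-\eta_{kj}|\leqslant1/\sqrt{2p}$. The functions $\Phi_k(\vec c)=\operatorname{Re}\sum_j\eta'_{kj}c_j\bmod1$ depend only on $\vec c$ modulo $\pi$. They define an additive map $\Phi:\GG_\pi^n\to(\mathbb R/\ZZ)^m$.

Let $W=\prod_k[0,1/\ell_k-\delta)$. By averaging over $\vec y\in(\mathbb R/\ZZ)^m$, some set $\mathcal C=\Phi^{-1}(\vec y+W)$ has the required size. Suppose that two distinct words of $\mathcal C$ are at distance at most $2t$. Their difference has a lift $\vec c$ with $0<\|\vec c\|_1\leqslant2t$, and $\psi_k(\vec c)\neq0$ for some $k$. Then the distance from $\Phi_k(\vec c)$ to $0$ in $\mathbb R/\ZZ$ is at least $1/\ell_k-2t/\sqrt{2p}=1/\ell_k-\delta$. This is impossible for a difference of two points of $W$.
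\end{proof}

We apply the lemma to power-sum checks as in~\cite{RS}. For lattice packings of Lee spheres of radius two in $\ZZ^n$, the value $2/3$ below is due to Xiao and Zhou~\cite{XZ}.

\begin{thm}\label{thm-density}
\begin{enumerate}
\item[{\rm(i)}] For every $t\geqslant1$, there exist $c_t>0$ and $p_t$ with the following property. If $p\geqslant p_t$ and $t\leqslant n\leqslant\exp(\sqrt p)$, then some $t$-error-correcting code in $\GG_\pi^n$ has packing density at least $c_t$.
\item[{\rm(ii)}] Fix $K>0$. If $n\to\infty$ and $n\leqslant p^K$, then some two-error-correcting code in $\GG_\pi^n$ has packing density at least $2/3-o(1)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\ell>2t$ be a prime and $q=\ell^f>2n$. Identify $\GG^n$ with $\ZZ^{2n}$, and label the $2n$ coordinates by distinct elements $x\in\FF_q^*$. Define
\[
\psi(\vec c)=\Big(\sum_xc_x\bmod(2t+1),\ \sum_xc_xx,\ \dots,\ \sum_xc_xx^t\Big)\in\ZZ_{2t+1}\times\ZZ_\ell^{ft}.
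\]
If $\psi(\vec c)=0$ and $\|\vec c\|_1\leqslant2t$, then $\sum_xc_x=0$ in $\ZZ$. So the positive and negative parts of $\vec c$ are disjoint multisets of the same size, at most $t$, with the same first $t$ power sums. By Newton's identities they are equal, and hence $\vec c=\vec0$.

(i) Fix $\ell$ in terms of $t$ and take $f$ minimal, so that $q\leqslant2\ell n$ and $f=O(\sqrt p)$. By Lemma~\ref{lem-round} and \eqref{eq-vol}, for large $p$ there is a code of density at least
\[
\frac{(4n/t)^t}{(2t+1)(2\ell n)^t}\,\big(1-(2t+1)\delta\big)(1-\ell\delta)^{ft}.
\]
Since $\delta=t\sqrt{2/p}$, this is bounded below by a positive constant depending only on $t$.

(ii) Take $t=2$, and fix an odd integer $f>2K$. By the prime number theorem for arithmetic progressions, we can choose $\ell\equiv2\pmod3$ with $2n<q\leqslant(2+o(1))n$. Then $q\equiv2\pmod3$.

Replace the modulus $5$ in the first coordinate of $\psi$ by $3$. The only new possibility for a vector in the kernel with $\|\vec c\|_1\leqslant4$ is $\sum_xc_x=\pm3$. By parity, $\|\vec c\|_1=3$ in this case. So $x+y+z=x^2+y^2+z^2=0$ for some $x,y,z\in\FF_q^*$, not necessarily distinct. Then $x/y$ is a root of $T^2+T+1$, which has no root in $\FF_q$.

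Hence Lemma~\ref{lem-round} still applies. Since $\ell\delta=O(p^{K/f-1/2})=o(1)$, it gives a code of size at least $(1-o(1))p^n/(12n^2)$. Finally, $V_\pi(2,n)\geqslant8n(n-1)$ by \eqref{eq-vol}.
\end{proof}

\begin{rem}
The candidate parameters for perfect two-error-correcting codes in~\cite{SWAK} satisfy $8n^2+4n+1\in\{p,p^2\}$. They lie in the range of part (ii). So for large $p$, the bound \eqref{eq-SP} cannot be improved there by a factor greater than $3/2+o(1)$.
\end{rem}

\section{Other Groups of Error Values}

In this section only, $p$ is any prime with $p\equiv1\pmod m$, where $m$ is even, and $E$ is the subgroup of $\FF_p^*$ of order $m$. Following~\cite{Zum}, the \textit{restricted weight} of an element is the least number of terms from $E$ that add up to it, and the weight of a vector is the sum of the weights of its entries. For $m=4$, this is the Mannheim weight. Sphere packing requires $m^t\binom nt\leqslant p^r$ for an $[n,n-r]$ code correcting $t$ errors. The next theorem matches this up to a constant for fixed $m$, $t$ and $r$. It applies to every $t$ when $m$ is a power of two.

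\begin{thm}\label{thm-groups}
Let $t\geqslant1$, and let $m$ be even with no odd prime factor less than $2t$. There exists $C=C(m,t)$ with the following property. If $n>r\geqslant1$ and $n^t\leqslant(p/C)^r$, then some linear $[n,n-r]$ code over $\FF_p$ has minimum restricted weight at least $2t+1$.
\end{thm}
\begin{proof}
All constants depend only on $m$ and $t$. Let $\zeta$ be a primitive complex $m$-th root of unity, $R=\ZZ[\zeta]$ and $f=\varphi(m)$. Let $\|\cdot\|$ be the maximum norm in the basis $1,\zeta,\dots,\zeta^{f-1}$, and choose $K$ such that $\|\zeta^ez\|\leqslant K\|z\|$ for all $e$ and $z$.

By the prime number theorem for arithmetic progressions, there is a prime $\ell\equiv1\pmod m$ with $\ell>\max\{2t,mn\}$ and $\ell=O(n)$. Take $\omega\in\FF_\ell^*$ of order $m$, and take $x_1,\dots,x_n\in\FF_\ell^*$ in distinct cosets of $\langle\omega\rangle$. For $1\leqslant k\leqslant t$, the number $2k-1$ is coprime to $m$. So there is a ring homomorphism $\psi_k:R\to\FF_\ell$ with $\psi_k(\zeta)=\omega^{2k-1}$.

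By the pigeonhole principle, $\ker\psi_k$ contains some $\alpha\neq0$ with $\|\alpha\|\leqslant\ell^{1/f}$. Rounding the coordinates of $z/\alpha$ shows that each $z\in R$ is congruent modulo $\alpha$ to some $z'$ with $\|z'\|=O(\|\alpha\|)$. Hence there are $z_{jk}\in R$ with
\[
\psi_k(z_{jk})=x_j^{2k-1},\qquad\|z_{jk}\|=O(n^{1/f}).
\]
Let $Q$ be the least integer greater than $2tK\max\|z_{jk}\|$, and put $g_j=\sum_{k=1}^tQ^{k-1}z_{jk}$. Then $\|g_j\|=O(n^{t/f})$.

Reduce $R$ onto $\FF_p$ by sending $\zeta$ to a generator of $E$. A nonzero element $z$ of the kernel has field norm divisible by $p$, and so $\|z\|\geqslant p^{1/f}/f$. Let $D$ be the largest integer with $2tKD<p^{1/f}/f$, and put $B=2D+1$. Then $B\geqslant p^{1/f}/(2tKf)$. If $C$ is large enough, the hypothesis gives $B^r>2\|g_j\|$ for all $j$. So we can write $g_j=\sum_{k=0}^{r-1}B^kh_{kj}$ with $h_{kj}\in R$ and $\|h_{kj}\|\leqslant D$. We use the reductions of the $h_{kj}$ as a parity-check matrix.

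Suppose that a codeword has restricted weight $w$ with $1\leqslant w\leqslant2t$. Write it as a sum of $w$ terms, where the $s$-th term has the reduction of $\zeta^{e_s}$ in position $j_s$ and zeros elsewhere. By the choice of $D$, each parity check holds in $R$, so $\sum_s\zeta^{e_s}g_{j_s}=0$. By the choice of $Q$, it follows that $\sum_s\zeta^{e_s}z_{j_sk}=0$ for every $k$. Applying $\psi_k$ and putting $y_s=\omega^{e_s}x_{j_s}$, we get
\[
\sum_{s=1}^wy_s^{2k-1}=0\qquad(1\leqslant k\leqslant t).
\]
Since $\ell>2t$, Newton's identities show by induction that all elementary symmetric functions of odd degree in the $y_s$ vanish. Thus $\prod_s(1+y_sT)$ is even, and $y_s=-y_1$ for some $s\neq1$. As $-1=\omega^{m/2}$, this means that $j_s=j_1$ and $\zeta^{e_s}=-\zeta^{e_1}$. These two terms cancel, which contradicts the definition of $w$. Passing to a subcode of dimension $n-r$ finishes the proof.
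\end{proof}

\section{Decoding}

Keep the notation of Section~\ref{sec-BC} and Theorem~\ref{thm-main}. Suppose that the received vector differs from a codeword by an error with a lift $\vec e\in\GG^n$ satisfying $\|\vec e\|_1\leqslant t$. As in the decryption method of Chor and Rivest~\cite{CR}, we undo the logarithm by exponentiation and then factor a polynomial.

\medskip\noindent\textbf{Algebraic Decoding Algorithm}
\begin{enumerate}
\item[(i)] Compute the syndrome with respect to $H$. For $0\leqslant k<r$, lift its $k$-th entry to $S_k\in\GG$ with $\|S_k\|_\infty\leqslant(b-1)/2$.
\item[(ii)] Compute $\sigma=\mu\lambda\big(\sum_kB^kS_k\big)\in\{0,\dots,M-1\}$, and put $y=\xi^\sigma$.
\item[(iii)] Find a polynomial $Q\in\FF_q[T]$ of least degree such that
\begin{equation}\label{eq-key}
Q(0)=1,\qquad y^{N^2}Q(\theta)=y\,Q(-\theta).
\end{equation}
\item[(iv)] Read off $\vec e$ from the multiplicities of the factors $1\pm x_jT$ and $1\pm\rho(x_j)T$ in $Q$.
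\end{enumerate}

\begin{thm}
Given $H$, the field $F$ and the elements $\xi,\theta,\mu,x_1,\dots,x_n$, the algorithm corrects every error of Mannheim weight at most $t$ in time polynomial in $n$ and $\log p$.
\end{thm}
\begin{proof}
By \eqref{eq-norm}, $\|\sum_je_jh_{kj}\|_\infty\leqslant tD\leqslant(b-1)/2$. By Lemma~\ref{lem-short}, this sum is the only possible choice of $S_k$. If $z$ is any lift of the $k$-th entry of the syndrome, then $(z-S_k)/\pi$ is a Gaussian integer at distance less than $1$ from $z/\pi$. So at most four candidates need to be tested.

Put $P=P_{\vec e}$. By Proposition~\ref{prop-lift}(i) and \eqref{eq-loc}, we have $\sigma=L(P(\theta))$. Thus $P(\theta)/y\in\FF_{N^2}$, and $P$ satisfies \eqref{eq-key}. In particular, $\deg Q\leqslant\deg P\leqslant t$. The odd polynomial $Q(T)P(-T)-Q(-T)P(T)$ has degree at most $2t-1$ and vanishes at $\theta$, so it is zero. Since $P(T)$ and $P(-T)$ are coprime, $P$ divides $Q$. Hence $Q=P$, and step (iv) returns $\vec e$.

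For each degree, \eqref{eq-key} is a system of $2t$ linear equations over $\FF_q$ in the nonconstant coefficients of $Q$. Step (iv) is trial division by $4n$ linear polynomials. Finally, $\log|F|=4t\log\ell<4r\log B=O(n\log p)$, which gives the running time.
\end{proof}

\begin{rem}
Building $H$ requires $n$ discrete logarithms in $F$. If $t$ is fixed and $\ell$ is chosen as in Corollary~\ref{coro-uniform}, then $|F|\leqslant(36n)^{2t}$, so this also takes polynomial time.
\end{rem}

\section{Conclusion}

We have shown that, for a fixed number of errors and a fixed number of check symbols, linear codes over large Gaussian residue fields meet the Mannheim sphere packing bound up to a constant factor. The same construction determines $d_\pi(n,k)$ exactly or asymptotically in the ranges of Theorem~\ref{thm-exact}, and its codes can be decoded algebraically. Two questions remain. One is to find the best constants in Theorems~\ref{thm-order} and~\ref{thm-density}. The other is whether, for $t\geqslant2$, linear codes over a fixed field $\GG_\pi$ can have redundancy $(t+o(1))\log_pn$, that is, whether the term $\log(2d^2)$ in Corollary~\ref{coro-fixed} can be removed.

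\end{document}
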